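# Exact Learning Dynamics of a Linear Autoencoder Through Gram Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Golikov, Gusev and Yarotsky studied gradient flow for a shallow linear autoencoder with Gaussian initialization. They organized its large-size regimes by a Pareto polygon and found the average loss on most faces by summing formal diagram expansions. We give short proofs of both the classification and the loss formulas. The classification follows from a sign rule and two explicit traces. For the formulas, three Gram matrices obey a closed equation, whose scalar solutions reduce to a linear ODE with constant coefficients. One Grönwall estimate then gives a single formula for all under- and overparameterized regimes, and a second-order perturbation handles vanishing initialization. No diagram is enumerated and no PDE is solved. The results hold for the true expected loss, and the main error bound is uniform in time and in the initialization scale.

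## 1 Introduction

**Motivation.** Few nonlinear training dynamics can be integrated from a standard random initialization. Golikov et al. (2026a), cited below as GGY, found a family of examples in the factorization of the identity matrix. Their analysis has two parts. Their Theorem 1, taken from Yarotsky et al. (2026), lists the terms that can dominate the time expansion of the loss. Their main result is a collection of closed formulas for the average loss in the corresponding regimes.

These formulas are much shorter than their derivation. Each vertex of the polygon needs its own diagram count. Edges EA and CD each need a three-index recurrence, a PDE for its generating function, and an integration along characteristics. The outcome is also formal, since the time series is exchanged with the expectation and with the large-size limit.

We work with the flow itself. When one dimension is much larger than the other, the small Gram matrices of the weights start close to multiples of the identity. They stay close until almost all of the reducible loss is gone, and after that it is enough to know that the loss decreases. Gram-matrix reductions are a known tool. The closest uses are by Tu et al. (2024) and, for tied weights, by Golikov et al. (2026b); see Appendix A.

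**Contribution and structure of the paper.**

1. In Section 3 we close the dynamics on Gram matrices and integrate the scalar case. This one calculation replaces both PDEs of GGY.
2. In Section 4 we state the classification (Theorem 1) and the loss formula (Theorem 2). They are proved independently in Appendices B and C.
3. In Section 5 we recover every solution of GGY, including the one for vanishing initialization (Appendix D). Appendix E recovers their formal series as well.

Apart from Wick's formula and Grönwall's inequality, the only result we import is the standard bound on the singular values of a Gaussian matrix.

## 2 The setting: gradient flow for the identity target

Let $U,V\in\mathbb R^{H\times p}$ and $L=\frac12\|U^\top V-I\|_F^2$. The initial entries are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$. The gradient flow is

$$\dot U=V-VV^\top U,\qquad \dot V=U-UU^\top V. \tag{1}$$

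For learning rate $1/T$, replace $t$ by $t/T$ everywhere. The flow exists for all $t\ge0$ because $\int(\|\dot U\|_F^2+\|\dot V\|_F^2)\,dt\le L(0)$.

We write $\|\cdot\|$ for the operator norm and set

$$m=\min(p,H),\qquad N=\max(p,H),\qquad \rho=N\sigma^2,\qquad \ell=L-\frac{p-m}{2}.$$

The *excess loss* $\ell$ is nonincreasing. Since $U^\top V$ has rank at most $m$, we have $|\operatorname{Tr}U^\top V|\le\sqrt m\,\|U^\top V\|_F$. Expanding the square in $L$ gives

$$0\le\ell\le m+\|U^\top V\|_F^2,\qquad \mathbb E\,\ell(0)=\frac{m+p^2H\sigma^4}{2}. \tag{2}$$

## 3 Loss evolution and Gram matrices

### 3.1 Closed equations

We use the Gram matrices of size $m\times m$. In the *underparameterized* case $H<p$, put $(P,Q,M)=(UU^\top,VV^\top,UV^\top)$. Then (1) gives

$$\begin{gathered}\dot P=\dot Q=M+M^\top-PQ-QP,\qquad \dot M=P+Q-QM-MP,\\ 2\ell=\operatorname{Tr}(I-2M+PQ).\end{gathered} \tag{3}$$

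In the *overparameterized* case $H\ge p$, put $(P,Q,M)=(U^\top U,V^\top V,U^\top V)$. Then

$$\begin{gathered}\dot P=M+M^\top-2MM^\top,\qquad \dot Q=M+M^\top-2M^\top M,\\ \dot M=P+Q-PM-MQ,\qquad 2\ell=\|I-M\|_F^2.\end{gathered} \tag{4}$$

In both cases the initial mean of $(P,Q,M)$ is $(\rho I,\rho I,0)$.

### 3.2 The scalar solution

Start (3) or (4) at this mean. The solution is $P=Q=aI$, $M=\mu I$, where $a(0)=\rho$, $\mu(0)=0$, and

$$\dot\mu=2a(1-\mu),\qquad \dot a=\begin{cases}2\mu-2a^2,&H<p,\\ 2\mu(1-\mu),&H\ge p.\end{cases}$$

In the second case $a^2-\mu^2=\rho^2$ is conserved. Put $w=\exp\big(2\int_0^t a\big)$. Then $1-\mu=1/w$, and

$$\ddot w=(2\dot a+4a^2)w=\begin{cases}4(w-1),&H<p,\\ 4\big((1+\rho^2)w-1\big),&H\ge p.\end{cases}$$

With $w(0)=1$, $\dot w(0)=2\rho$ and $\psi=2t\sqrt{1+\rho^2}$, we obtain

$$\boxed{\,w(t)=\begin{cases}1+\rho\sinh 2t,&H<p,\\[4pt] \dfrac{1+\rho^2\cosh\psi+\rho\sqrt{1+\rho^2}\,\sinh\psi}{1+\rho^2},&H\ge p.\end{cases}\,} \tag{5}$$

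The function $w$ increases from $1$ to $\infty$, so $a=\dot w/(2w)$ and $\mu=1-1/w$ exist for all $t\ge0$. For $H<p$ they satisfy $a^2-\mu^2=\rho^2/w^2$.

Substituting into the expressions for $\ell$ gives $2\ell=H(1+\rho^2)/w^2$ for $H<p$, and $2\ell=p/w^2$ for $H\ge p$. Thus **the scalar solution has $\ell(t)=\ell(0)/w(t)^2$** in both cases. The same formulas show that

$$0\le\mu\le a\le\sqrt{1+\rho^2},\qquad \dot w\ge2\rho\cosh 2t\ge\rho e^{2t}. \tag{6}$$

## 4 Large scale limit and learning regimes

The loss expansion of GGY has coefficients

$$Y_s=(-1)^s\,\mathbb E\left[\frac{d^s}{dt^s}\Big(L-\frac p2\Big)\Big|_{t=0}\right],\qquad s\ge0.$$

These are polynomials in $p,H,\sigma^2$. A monomial $p^qH^n\sigma^{2l}$ of $Y_s$ is *Pareto-optimal* if $Y_s$ contains no other monomial $p^{q'}H^{n'}\sigma^{2l}$ with $q'\ge q$ and $n'\ge n$.

**Theorem 1** (Yarotsky et al., 2026; GGY, Theorem 1). *The Pareto-optimal monomials of $Y_s$ are exactly*

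$$p^{s_D+2-n}H^n\sigma^{2(s_D+1)},\qquad 0\le s_D\le s+1,\quad 1\le n\le s_D+1,$$

*with $s_R=s+1-s_D$ even and $(n,s_D)\ne(s+2,s+1)$.*

See Appendix B for the proof. The convex hull of these exponents is the Pareto polygon ABCDE. Edge EA is $n=1$, Edge AB is $s_R=0$, and Edge CD is $n=s_D+1$. Edge BC cuts off the excluded corner, and DE consists of the terms with the smallest $s_D$.

Edges EA, BC and CD, including their endpoints, correspond to scalings with $m/N\to0$. One formula covers all of them.

**Theorem 2.** *There is an absolute constant $K$ such that, for all $p,H,\sigma$ and all $t\ge0$,*

$$\left|\mathbb E[L(t)]-\frac{p-m}{2}-\frac{m+p^2H\sigma^4}{2\,w(t)^2}\right|\le K\Big(\frac mN\Big)^{1/6}\big(m+p^2H\sigma^4\big). \tag{7}$$

See Appendix C for the proof.

## 5 Exact solutions

Equation numbers of GGY are written as (G20), (G21), and so on. In Sections 5.1–5.3 the errors are uniform in $t\ge0$.

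### 5.1 Underparameterized training: Edge EA

Let $H/p\to0$ with $\rho=p\sigma^2$ bounded. Then $m+p^2H\sigma^4=H(1+\rho^2)$, and Theorem 2 gives (G29):

$$\mathbb E[L(t)]=\frac p2+\frac H2\left(\frac{1+\rho^2}{(1+\rho\sinh2t)^2}-1\right)+o(H).$$

### 5.2 Overparameterized training: Edge CD

Let $p/H\to0$ with $\rho=H\sigma^2$ bounded. Then $p^2H\sigma^4=o(p)$, and Theorem 2 gives (G30), which is also Proposition 6 of GGY:

$$\mathbb E[L(t)]=\frac p2\left(\frac{1+\rho^2}{1+\rho^2\cosh\psi+\rho\sqrt{1+\rho^2}\sinh\psi}\right)^2+o(p).$$

Suppose also that $\rho\to0$. For $t\le\log(1/\rho)$ we have $0\le\psi-2t\le\rho^2t\to0$, so $w/(1+\rho\sinh2t)\to1$ uniformly on this interval. At later times both $w$ and $1+\rho\sinh 2t$ tend to infinity. Hence (G33), the solution for Point D, holds on the whole time axis:

$$\mathbb E[L(t)]=\frac{p}{2(1+\rho\sinh2t)^2}+o(p).$$

### 5.3 Free evolution and linearized training: Points A, B, C and Edge BC

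Here $m/N\to0$ and $\rho\to\infty$. At fixed $\tau=\rho t$, formula (5) gives $w\to1+2\tau$ for $H<p$, and $w\to e^{2\tau}$ for $H\ge p$. The convergence of $w^{-2}$ is uniform in $\tau\ge0$, because these functions decrease and their limits are continuous and vanish at infinity.

For $H/p\to0$, Theorem 2 gives (G20), the solution for Point A:

$$\mathbb E[L(t)]=\frac p2+\frac{p^2H\sigma^4}{2}\left(\frac1{(1+2p\sigma^2t)^2}+o(1)\right).$$

For $p/H\to0$, it gives

$$\mathbb E[L(t)]=\frac p2\,(1+pH\sigma^4)\left(e^{-4H\sigma^2t}+o(1)\right).$$

This is (G23) on Edge BC, where $pH\sigma^4\asymp1$, and (G22) at Point C, where $pH\sigma^4\to0$. At Point B, where $pH\sigma^4\to\infty$, it is (G21); the additive $p/2$ in that formula is absorbed by the error.

### 5.4 Vanishing initialization: Edge DE

On this edge $p\asymp H$, so the Gram matrices need not be nearly scalar. The small parameter is now $\rho$.

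**Proposition 1.** *For all $p,H,\sigma$ and $0\le t\le t_0$,*

$$\begin{aligned}\mathbb E[L(t)]={}&\frac p2-pH\sigma^2\sinh2t\\&+pH\sigma^4\left[\frac p2+\frac32(p+H+1)\sinh^22t-(H+1)(\cosh2t-1)\right]+O(m\rho^3),\end{aligned} \tag{8}$$

*where the implied constant depends only on $t_0$.*

See Appendix D for the proof. The first line is (G32), the solution for Point E. With $\phi=H/p$, the bracket equals

$$p\left[\frac{3(1+\phi)}4\cosh4t-\phi\cosh2t+\frac{\phi-1}4\right]+O(1).$$

Formula (G31) retains only the first of these three terms. It is therefore correct through order $\sigma^2$, and (8) completes its $\sigma^4$ term. The completed expression agrees with the Taylor coefficients in Corollary 2 of GGY.

## 6 Discussion

**Summary.** The under- and overparameterized solutions of GGY are instances of the law $\ell(t)\approx\ell(0)/w(t)^2$, where $w$ solves a linear ODE. Comparing the flow directly with its scalar solution removes the combinatorics and the unjustified exchanges of limits.

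**Future work.** Like GGY, we do not solve Edge AB or the interior of the polygon. There $p\asymp H$ and $\rho$ is not small, so neither approximation applies. We have not tried to optimize the exponent $1/6$ in (7).

## A Literature overview

### A.1 Diagram expansions

Yarotsky et al. (2026) prove the Pareto classification for tensors of general order. Theorem 1 is the matrix case stated by GGY. The Wick count, the role of trees, and the obstruction from a change of color at a hidden index all come from those two papers. Appendix B is a compact arrangement of these ingredients, in which two traces supply every optimal monomial. The limit formulas of Section 5 are due to GGY.

### A.2 Solvable linear networks

Exact solutions under aligned, balanced or isotropically imbalanced initialization were found by Saxe et al. (2013), Fukumizu (1998) and Tarmoun et al. (2021). Martin et al. (2026) take a proportional limit of such a solution. Kunin et al. (2024) solve a network with one hidden neuron, and Nam et al. (2025) solve one with scalar input and output. Section 3.2 is a calculation of the same kind, and $a=\dot w/(2w)$ is the classical substitution for Riccati equations.

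### A.3 Gram matrices of large networks

Closure of the system (4) is known; see, for example, Zhang and Peyré (2026). Controlling loss decay by Gram eigenvalues is also standard (Min et al., 2021). For wide Gaussian networks, Tu et al. (2024) prove $P\approx(MM^\top+\rho^2I)^{1/2}$ with high probability. The scalar form of this relation is our $a^2=\mu^2+\rho^2$.

The closest work in method is Golikov et al. (2026b). For a weight-tied autoencoder with finite data, they show that Gram matrices become scalar in a narrow limit, and start scalar in a wide one. They deduce convergence of the loss on compact time intervals. We apply this idea to the untied model. The estimate in Lemma 1 is what makes the comparison uniform in $t$ and $\sigma$.

## B Pareto-optimal terms

*Proof of Theorem 1.* A *word* of length $2l$ is a trace $\operatorname{Tr}(X_1X_2^\top\cdots X_{2l-1}X_{2l}^\top)$ with each $X_j\in\{U,V\}$. We have

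$$L-\frac p2=\frac12\operatorname{Tr}(UU^\top VV^\top)-\operatorname{Tr}(UV^\top).$$

By (1), the operator $-d/dt$ acts on one letter at a time. It either *grows* the letter ($U\mapsto VV^\top U$, $V\mapsto UU^\top V$) or *swaps* it with a minus sign ($U\mapsto-V$, $V\mapsto-U$).

After $s$ steps we have $1\le l\le s+2$. Put $s_D=l-1$, so that $s_R=s+2-l$. By induction, every word of length $2l$ has sign $(-1)^{s_R}$, and its number of letters $U$ has the parity of $s_R$. Odd $s_R$ therefore contributes zero expectation, and for even $s_R$ nothing cancels.

**Upper bound.** Written in entries, a word is a cycle of $2l$ edges through $l$ row indices and $l$ column indices. Wick's formula sums over pairings of equal letters. Gluing the paired edges gives a connected graph with $l$ edges, $n\ge1$ row vertices and $q\ge1$ column vertices. The pairing contributes $p^qH^n\sigma^{2l}$, and connectedness gives

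$$q+n\le l+1. \tag{9}$$

For the word $\operatorname{Tr}(UU^\top)^l$, equality is attained for every $1\le n\le l$. Indeed, take a bipartite tree with $n$ row and $l+1-n$ column vertices, walk around it, and pair the two passages along each edge.

**Even $s_R\ge2$.** The word $\operatorname{Tr}(UU^\top)^l$ occurs. For $l\ge2$, grow the first $V$ of $\operatorname{Tr}(UU^\top VV^\top)$ repeatedly to reach $\operatorname{Tr}\big((UU^\top)^{l-1}VV^\top\big)$, and then swap both letters $V$. For $l=1$, swap the $V$ in $\operatorname{Tr}(UV^\top)$. In either case, spend the remaining $s_R-2$ swaps on a single letter. Thus equality in (9) is attained for all $1\le n\le l$.

**The case $s_R=0$.** The word $\operatorname{Tr}\big((UU^\top)^{l-1}VV^\top\big)$ occurs. Its expectation is $p\sigma^2\,\mathbb E\operatorname{Tr}(UU^\top)^{l-1}$, so equality in (9) is attained for $1\le n\le l-1$.

The value $n=l$ would require each letter to be paired with the letter sharing its row index. This is impossible if the word contains $U^\top V$ or $V^\top U$. Every word with $s_R=0$ does: the initial quartic word contains such a factor, and the most recent growth inserts one.

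In both cases, every value of $n$ that occurs at all occurs with $q=l+1-n$. By (9), these are exactly the Pareto-optimal monomials. $\square$

## C Loss evolution for Edges EA, BC and CD

The distance from the scalar solution is

$$d(t)=\max\big(\|P-aI\|,\ \|Q-aI\|,\ \|M-\mu I\|\big).$$

**Lemma 1.** *If $d(0)\le\delta\rho$ with $\delta>0$, then for all $t\ge0$,*

$$\left|\ell(t)-\frac{\ell(0)}{w(t)^2}\right|\le21\,\delta^{1/3}\ell(0).$$

*Proof.* Both terms on the left lie in $[0,\ell(0)]$, so we may assume $\delta\le1/20$. Put $\varepsilon=\delta^{1/3}<1/2$ and define $t_*$ by $w(t_*)^{-2}=\varepsilon$. Then $\delta w^4\le\varepsilon$ on $[0,t_*]$.

Each derivative in (3) and (4) consists of two linear terms and two products. As long as $d\le a$, each product differs from its scalar value by at most $2ad+d^2\le3ad$. Hence $d(t)\le\delta\rho+\int_0^t(2+6a)\,d$. Grönwall's inequality and (6) give

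$$d\le\delta\rho e^{2t}w^3\le\delta\dot w w^3=2\delta w^4a\le2\varepsilon a\qquad(t\le t_*). \tag{10}$$

Since $2\varepsilon<1$, continuity shows that $d$ cannot reach $a$ on $[0,t_*]$. So (10) holds on this whole interval.

*Let $H\ge p$ and $t\le t_*$.* Since $\dot M=P(I-M)+(I-M)Q$, we have $|\dot\ell+4a\ell|\le4d\,\ell$. Equivalently, $|\frac{d}{dt}(w^2\ell)|\le4d\,w^2\ell$. By (10), $\int_0^t4d\le\delta w^4\le\varepsilon$. Therefore $e^{-\varepsilon}\ell(0)\le w^2\ell\le e^\varepsilon\ell(0)$, and the error is at most $2\varepsilon\ell(0)$.

*Let $H<p$ and $t\le t_*$.* The scalar solution has excess loss $\ell_0/w^2$, where $\ell_0=H(1+\rho^2)/2$. By (3), (6) and (10),

$$\left|\ell-\frac{\ell_0}{w^2}\right|\le\frac H2(2+3a)\,d\le10\varepsilon\ell_0 .$$

At $t=0$ we have $d\le\delta a$, so the same estimate gives $|\ell(0)-\ell_0|\le5\delta\ell_0\le\ell_0/4$. The error is thus at most $15\varepsilon\ell_0\le20\varepsilon\ell(0)$.

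*Let $t\ge t_*$.* Monotonicity gives $0\le\ell(t)\le\ell(t_*)\le21\varepsilon\ell(0)$. Also $0\le\ell(0)/w^2\le\varepsilon\ell(0)$, and the claim follows. $\square$

*Proof of Theorem 2.* Let $Z$ be $\sigma^{-1}[U^\top\ V^\top]$ if $H<p$, and $\sigma^{-1}[U\ V]$ otherwise, taken at $t=0$. It is an $N\times2m$ matrix of independent standard Gaussians. The initial Gram matrices are blocks of $\rho Z^\top Z/N$, so Lemma 1 applies with $\delta=\|Z^\top Z/N-I\|$, which is almost surely positive.

We use the following bound (Davidson and Szarek, 2001; Vershynin, 2012, Corollary 5.35). For every $x\ge0$, with probability at least $1-2e^{-x^2/2}$, all unit vectors $v$ satisfy

$$\big|\,\|Zv\|-\sqrt N\,\big|\le\sqrt{2m}+x .$$

On this event $\delta\le2\eta+\eta^2$, where $\eta=(\sqrt{2m}+x)/\sqrt N$. Integrating the tail gives

$$\mathbb E\,\delta^3=O\big((m/N)^{3/2}\big). \tag{11}$$

At $t=0$, each entry of $U^\top V$ has fourth moment $3H(H+2)\sigma^8\le9H^2\sigma^8$. By (2) and Minkowski's inequality, $(\mathbb E\,\ell(0)^2)^{1/2}\le m+3p^2H\sigma^4$. Lemma 1 and Cauchy–Schwarz now yield

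$$\left|\mathbb E\,\ell(t)-\frac{\mathbb E\,\ell(0)}{w^2}\right|\le21\,\big(\mathbb E\,\delta^{2/3}\big)^{1/2}\big(m+3p^2H\sigma^4\big).$$

By (11) and Jensen's inequality, $(\mathbb E\,\delta^{2/3})^{1/2}=O((m/N)^{1/6})$. Inserting $\mathbb E\,\ell(0)$ from (2) proves (7). $\square$

## D Loss evolution for Edge DE

*Proof of Proposition 1.* Use $(P,Q,M)=(UU^\top,VV^\top,UV^\top)$. The differential equations in (3) hold for these matrices whatever $p$ and $H$ are. Put $G=P+Q$ and $r=\|G(0)\|$. Since $r\le2\rho(1+\delta)$, (11) gives $\mathbb E\,r^3=O(\rho^3)$.

**Comparison with the linear flow.** Let $v$ be a unit eigenvector of $G$ for its top eigenvalue $\lambda$. Then $v^\top(M+M^\top)v\le\lambda$, because $(U-V)(U-V)^\top\succeq0$. Also $v^\top PQv=v^\top P(\lambda I-P)v\ge0$. The locally Lipschitz function $\lambda$ therefore satisfies $\dot\lambda=v^\top\dot Gv\le2\lambda$ almost everywhere.

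It follows that $\|U\|^2,\|V\|^2\le e^{2t}r$, which also permits differentiation under the expectation. By variation of constants in (1), $U$ and $V$ differ by $O(r^{3/2})$ in operator norm from

$$\hat U=U(0)\cosh t+V(0)\sinh t,\qquad \hat V=U(0)\sinh t+V(0)\cosh t.$$

All $H\times p$ matrices have rank at most $m$. Replacing $(U,V)$ by $(\hat U,\hat V)$ in a quartic trace thus changes it by $O(mr^3)$.

**Averaging.** Write $c=\cosh2t$, $z=\sinh2t$, $\gamma=pH\sigma^4$ and $\kappa=p+H+1$. The pairs $(\hat U_{ki},\hat V_{ki})$ are independent centered Gaussian vectors with variances $\sigma^2c$ and covariance $\sigma^2z$. Summing the three Wick pairings gives

$$\mathbb E\operatorname{Tr}PQ=\gamma(p+\kappa z^2)+O(m\rho^3),\qquad \mathbb E\operatorname{Tr}MG=2\gamma\kappa cz+O(m\rho^3).$$

By (3), the functions $x=\mathbb E\operatorname{Tr}M$ and $y=\mathbb E\operatorname{Tr}G$ solve the forced linear system

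$$\dot x=y-\mathbb E\operatorname{Tr}MG,\qquad \dot y=4x-4\,\mathbb E\operatorname{Tr}PQ,\qquad x(0)=0,\quad y(0)=2pH\sigma^2.$$

Differentiation shows that, with the errors omitted, its solution is

$$x=pH\sigma^2z+\gamma\big[(H+1)(c-1)-\kappa z^2\big],\qquad y=2pH\sigma^2c+2\gamma z(H+1-\kappa c).$$

Restoring the errors changes the solution by $O(m\rho^3)$ on $[0,t_0]$. Substitution into $\mathbb E L=\frac p2-x+\frac12\mathbb E\operatorname{Tr}PQ$ gives (8). $\square$

## E Leading terms of the formal expansion

The proofs above do not use this appendix. It shows that the same solutions also give the formal series of GGY, term by term.

**Proposition 2.** *The monomials of $(-1)^sY_s$ on Edges EA and CD sum, respectively, to the $s$-th derivatives at $t=0$ of*

$$\frac H2\left(\frac{1+\rho^2}{w^2}-1\right)\quad(\rho=p\sigma^2),\qquad\qquad \frac p2\left(\frac1{w^2}-1\right)\quad(\rho=H\sigma^2),$$

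*where $w$ is given by the first and second line of (5), respectively. The term of $Y_s$ at Point B is $\frac12\,4^sp^2H^{s+1}\sigma^{2s+4}$.*

*Proof.* The coefficients of $Y_s$ do not depend on the dimensions. Take $m=1$ and $\sigma^2=\rho/N$, and let $N\to\infty$. By (9), the surviving monomials are those on EA if $H=1$, and those on CD if $p=1$.

On the other hand, the $s$-th derivative of $L-p/2$ is a fixed polynomial in the three numbers $P,Q,M$. Their initial values converge to $(\rho,\rho,0)$ in all moments. The limit is therefore the derivative along the scalar solution of Section 3.2. Restoring the common factor $H$ or $p$ proves the first claim.

For Point B, fix $p$, set $\sigma=1$ and let $H\to\infty$. Initially $P-HI$, $Q-HI$ and $M$ are $O(\sqrt H)$ in all moments. Give $P,Q$ weight $1$ and $M$ weight $\frac12$. The top-weight part of $L$ is $\frac12\|M\|_F^2$, with mean $p^2H/2$.

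By (4), differentiation raises the weight by at most $1$, with equality only through $M\mapsto-PM-MQ$ and its transpose. To leading order this multiplies each of the two factors $M$ by $-2H$. Hence $Y_s=(4H)^sp^2H/2+O(H^{s+1/2})$. By (9), the monomial $p^2H^{s+1}$ can only carry the factor $\sigma^{2s+4}$. $\square$

Points A, E, C and D are the endpoints of Edges EA and CD, while BC and DE contain no terms besides their endpoints. Proposition 2 therefore determines the series on every face solved by GGY.
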